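# Approximate symbolwise MAP over multiple deletion channels in time polynomial in the number of traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random binary sequence of length $n$ is sent through $t$ independent deletion channels. Srinivasavaradhan, Du, Diggavi and Fragouli computed its symbolwise posterior probabilities exactly in $O(2^tn^{t+2})$ operations, and the multi-trace trellis later reduced this to $O(tn^{t+1})$. We remove $t$ from the exponent of $n$ by allowing an error $\varepsilon$, averaged over the traces. For every fixed, known deletion probability $\delta\in(0,1)$: 1. We approximate the entire posterior, with expected total variation error $\varepsilon$, in time polynomial in $n$, $t$ and $1/\varepsilon$; 2. We approximate all symbolwise posteriors, with expected total error $\varepsilon$, in $n(\log(nt/\varepsilon))^{O(t)}$ operations, which is nearly linear for fixed $t$. The averaging over traces cannot be dropped from the first result unless P = NP.

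**Index Terms:** Deletion channels, trace reconstruction, symbolwise MAP, average-case complexity, dynamic programming.

## I. Introduction

When several deleted copies, or *traces*, of a sequence are too few to determine it, the posterior distribution describes what can still be inferred. Its marginals give the symbolwise maximum a posteriori (MAP) estimate, which minimizes the Hamming error rate. Under a uniform prior, its mode is the maximum-likelihood (ML) estimate, which minimizes the block error probability.

Srinivasavaradhan et al. [1, Theorem 2] computed these marginals from $t$ traces in $O(2^tn^{t+2})$ operations. The best exact bound we know is $O(tn^{t+1})$, from the multi-trace trellis of [2]. Both methods keep one pointer into each trace. Confining every pointer to a window of width $\Delta$ costs $O(tn\Delta^t)$ [2]. At a constant deletion probability the pointers fluctuate on the scale $\sqrt n$, so this still costs about $n^{t/2+1}$.

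**Problem formulation.** Let $X$ be uniform on $\{0,1\}^n$. Each of $t$ independent channels deletes each symbol independently with a known probability $\delta\in(0,1)$. Let $\mathbf Y=(Y^1,\dots,Y^t)$ be the traces, $P(\cdot\mid\mathbf y)$ the posterior of $X$, and
$$q_i(\mathbf y)=\Pr(X_i=1\mid \mathbf Y=\mathbf y).$$
We ask two questions.

1. **Many traces:** can the posterior be approximated in time polynomial in both $n$ and $t$?
2. **Few traces:** for fixed $t$, can all the $q_i$ be approximated in time nearly linear in $n$?

Three conventions apply throughout.

- We take $n\ge2$, $t\ge1$ and $0<\varepsilon\le 1/2$.
- Errors are averaged over $\mathbf Y$. By Markov's inequality, running either algorithm with $\varepsilon^2$ gives error at most $\varepsilon$ with probability at least $1-\varepsilon$.
- As in [1], [2], we count arithmetic operations at unit cost. Our algorithms are deterministic, and their operation counts hold on every input.

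**Contributions.** We answer both questions affirmatively, for every $\delta$.

- In Sections III and IV, we prove the following.

**Theorem 1.** *For the $t$-trace deletion channel with uniform input, one can compute from the traces a distribution $Q(\cdot\mid\mathbf Y)$ on $\{0,1\}^n$, its marginals $\hat q_i$ and a mode, such that*
$$\mathbb E\max_i|\hat q_i-q_i(\mathbf Y)|\ \le\ \mathbb E\,\big\|Q(\cdot\mid\mathbf Y)-P(\cdot\mid\mathbf Y)\big\|_{\rm TV}\ \le\ \varepsilon .$$
*The computation takes $(nt/\varepsilon)^{C}$ operations, where $C=O((1-\delta)^{-7})$ depends only on $\delta$. The distribution is given as a Markov chain on blocks of $O(C\log(nt/\varepsilon))$ symbols.*

Thus, for every number of traces, polynomial-time decoders come within $O(\varepsilon)$ of the optimal Hamming error rate and of the optimal block error probability (Corollary 1).

- The exponent in Theorem 1 is large. For few traces, the regime of [1], Section V gives a faster algorithm.

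**Theorem 2.** *For the $t$-trace deletion channel with uniform input, one can compute from the traces numbers $\hat q_1,\dots,\hat q_n$ such that*
$$\mathbb E\sum_{i=1}^n|\hat q_i-q_i(\mathbf Y)|\le\varepsilon$$
*in $n\,(C'\log(nt/\varepsilon))^{5t}$ operations, where $C'$ depends only on $\delta$.*

For inverse-polynomial $\varepsilon$, this is $n^{1+o(1)}$ whenever $t=o(\log n/\log\log n)$.

- Neither theorem speeds up exact computation on worst-case traces. Appendix B shows that on such traces even error $1/3$ is unattainable in time polynomial in $n$ and $t$, unless P = NP.

**Tools and techniques.** Our main tool is a lower bound on the single-trace likelihood that is a product of local functions of the input and retains almost all the probability. Such bounds can be multiplied over any number of traces without enlarging the state space.

We borrow several ideas. The exponential separation between a trace and an independent sequence is due to Jeong and Pernice [3]. Lemma 2 is a form of it, which we prove by the fractional moment method used for directed polymers [4]. Our correlation tests are variants of those in [5], [6]. Ganesh and Sy [7] computed edit distance at small noise by aligning coarsely and then restricting a dynamic program to a band. They also used the fact that an alignment avoiding the true one compares fresh random bits. Exchanging the tails of intersecting paths and Doeblin minorization are classical.

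**More related work.** Trellis BMA [2] is a heuristic for DNA storage whose cost is linear in $t$. Nouri [8] proposes message passing with cost quadratic in $t$, and argues that it agrees with joint MAP upon convergence. Its update rule uses an independence approximation [8, Eq. (11)], for which no error bound is given. We know of no earlier proved approximation of the posterior in time polynomial in both $n$ and $t$. Work on exact trace reconstruction, including the average-case bound of [5] and the quasipolynomial worst-case bound of [9], concerns how many traces determine the input. Our guarantees hold whether or not the traces determine it.

**Paper organization.** Section II collects notation and two lemmas. Section III factorizes the single-trace likelihood. Sections IV and V answer questions 1) and 2), and Section VI concludes. Deferred proofs are in the Appendix.

## II. Notation and Tools

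**Basic notation.** Put $p=1-\delta$, $[a:b]=\{a,\dots,b\}$, and $\beta_k(a)=\binom ka p^a\delta^{k-a}$, which is zero unless $0\le a\le k$. If $\binom xy$ counts the occurrences of $y$ as a subsequence of $x$, the channel law is
$$W(y\mid x)=\binom xy\,p^{|y|}\delta^{|x|-|y|}.$$
The joint law of the input and traces is $P(x,\mathbf y)=2^{-n}\prod_jW(y^j\mid x)$, with marginal $P(\mathbf y)$.

**Pointer paths.** For one trace, let $S_i$ count the surviving symbols among $X_1,\dots,X_i$. The *pointer path* $S=(S_0,\dots,S_n)$ is independent of $X$ and has i.i.d. $\mathrm{Ber}(p)$ increments. We write $S^j$ for the path of trace $j$.

**Concentration.** Hoeffding's inequality bounds each tail of a $\mathrm{Bin}(k,p)$ variable, at distance $z$ from its mean, by $e^{-2z^2/k}$. We also need a standard bound for quadratic forms.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $\mathcal E$ be a set of at most $k$ ordered pairs $(a,b)$ with $a\ne b$. For $z>0$,*
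$$\Pr\Big(\Big|\sum_{(a,b)\in\mathcal E}\xi_a\xi_b\Big|\ge z\Big)\le e^{2-z/(4\sqrt k)}.$$

**Overlap coefficient.** The following quantity measures how much a trace resembles a sequence independent of the input:
$$h_r=2^{-r}\sum_{w\in\{0,1\}^r}\ \sum_{z}\sqrt{2^{-|z|}\,W(z\mid w)} .$$

**Lemma 2.** *There is an absolute constant $C_0$ such that $\ell=\lceil C_0p^{-7}\rceil$ satisfies $h_{k\ell}\le2^{-k}$ for all integers $k\ge1$.*

Both lemmas are proved in Appendix A.

## III. A Factorization for the Single-Trace Deletion Channel

In this section there is one trace $Y$. We first show that, given $Y$ and a long block of the input, the pointers at the two ends of the block are nearly independent. We then use this to factorize the likelihood.

### A. The two ends of a block

Fix $I=[i+1:i+R]\subseteq[1:n]$, and put $A=S_i$ and $B=S_{i+R}$. Let $w$ be a binary word indexed by $I$, and let $y$ have length $m\le n$. For $a,b\in[0:m]$ define
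$$M_w(a,b)=W(y_{[a+1:b]}\mid w),\qquad \alpha(a)=2^{-a}\beta_i(a),\qquad\gamma(b)=2^{-(m-b)}\beta_{n-i-R}(m-b),$$
with $M_w(a,b)=0$ if $a>b$. The input symbols outside $I$ are uniform, so
$$\Pr(A=a,B=b,Y=y\mid X_I=w)=\alpha(a)M_w(a,b)\gamma(b).\tag{1}$$
Let $Z$ be the sum of (1) over $a,b$. If $Z>0$, dividing (1) by $Z$ gives the law $\pi$ of $(A,B)$ given $X_I=w$ and $Y=y$. Denote its marginals by $\pi_A,\pi_B$, and set
$$d(w,y)=\|\pi-\pi_A\otimes\pi_B\|_{\rm TV}.$$

**Lemma 3.** $\ \mathbb E\,d(X_I,Y)\le\big((n+1)h_R\big)^{2/3}$.

*Proof.* For a pointer path $s$ with $s_n=m$, put
$$\chi(s;w,y)=\prod_{r\in I:\ s_r>s_{r-1}}2\cdot\mathbb 1\{w_r=y_{s_r}\}.$$
Counting the input symbols fixed by $w$ and $y$ gives
$$\Pr(S=s,X_I=w,Y=y)=2^{-R-m}\Pr(S=s)\,\chi(s;w,y).\tag{2}$$
Let $S'$ be a conditionally independent copy of $S$ given $(X_I,Y)$, with endpoints $A',B'$. Say that two paths *meet* if they agree at some index in $[i:i+R]$.

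Exchange the tails of two meeting paths after their first meeting in this range. This operation is an involution, and it preserves the product of their weights (2). Hence $(A,B)$ and $(A,B')$ have the same law on the event that the paths meet. Since $(A,B')$ has conditional law $\pi_A\otimes\pi_B$,
$$\mathbb E\,d(X_I,Y)\le\Pr(S,S'\text{ do not meet})=\mathbb E[\Lambda_0/\Lambda].\tag{3}$$
Here
$$\Lambda=\Lambda(X_I,Y)=\sum_{s':\,s'_n=|Y|}\Pr(S=s')\,\chi(s';X_I,Y),$$
and $\Lambda_0$ is the same sum restricted to paths $s'$ that do not meet $S$. We bound the two separately.

**Claim 1:** $\mathbb E\Lambda_0\le1$.

Condition on $S=s$, which leaves $X$ uniform. Fix $s'$ with $s'_n=s_n$ that does not meet $s$. For each $r\in I$ at which $s'$ rises, let $\sigma(r)$ be the position at which $s$ rises to the value $s'_r$. Then
$$\chi(s';X_I,Y)=\prod_r 2\cdot\mathbb 1\{X_r=X_{\sigma(r)}\}.$$
The map $\sigma$ is strictly increasing. It has no fixed point, because a fixed point would be a meeting. It is therefore injective with no periodic orbit, so the edges $\{r,\sigma(r)\}$ are distinct and form a forest.

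Equalities of uniform bits along the edges of a forest are independent, each with probability $1/2$. Thus $\mathbb E[\chi(s';X_I,Y)\mid S=s]=1$. Summing with weights $\Pr(S=s')$ proves the claim.

**Claim 2:** $\mathbb E\Lambda^{-1/2}\le(n+1)h_R$.

By (2), $\Pr(X_I=w,Y=y)=2^{-R-|y|}\Lambda(w,y)$. Comparing with (1),
$$\Lambda(w,y)=\sum_{y=y'zy''}\beta_i(|y'|)\,\beta_{n-i-R}(|y''|)\,2^{|z|}W(z\mid w),$$
where the sum is over all ways of cutting $y$ into three possibly empty pieces. Therefore
$$\mathbb E\Lambda^{-1/2}=\sum_{w,y}2^{-R-|y|}\sqrt{\Lambda(w,y)}\overset{(a)}{\le} h_R\sum_a\sqrt{\beta_i(a)}\sum_c\sqrt{\beta_{n-i-R}(c)}\overset{(b)}{\le}(n+1)h_R .$$
In $(a)$ we use subadditivity of the square root, and sum over the $2^a$ prefixes of length $a$ and the $2^c$ suffixes of length $c$. Step $(b)$ is Cauchy–Schwarz.

Finally, $\Lambda_0\le\Lambda$, so Hölder's inequality gives
$$\mathbb E[\Lambda_0/\Lambda]\le\mathbb E\big[\Lambda_0^{1/3}\Lambda^{-1/3}\big]\le(\mathbb E\Lambda_0)^{1/3}\,(\mathbb E\Lambda^{-1/2})^{2/3}.$$
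Together with (3) and the two claims, this proves the lemma. ∎

### B. A product lower bound on the likelihood

We now replace $M_w$ by a matrix of rank at most one. The replacement must be a lower bound, since an approximation that is only accurate on typical inputs could give excessive weight to the others.

Fix $0<\eta\le1/(n+1)$. If $Z=0$, put $U=V=0$. Otherwise, the set $\mathcal B=\{b:\pi_B(b)\ge\eta\}$ is nonempty, and we define
$$V(b)=\begin{cases}\pi_B(b)/\gamma(b),&b\in\mathcal B,\\0,&b\notin\mathcal B,\end{cases}\qquad\quad U(a)=\min_{b\in\mathcal B}\frac{M_w(a,b)}{V(b)}.\tag{4}$$
These vectors depend on the input only through $w$, and
$$0\le U(a)V(b)\le M_w(a,b)\quad\text{for all }a,b.\tag{5}$$
Let $\rho=U(A)V(B)/M_w(A,B)$, evaluated at $(w,y)=(X_I,Y)$. Almost surely $\rho$ is defined and lies in $[0,1]$.

**Lemma 4.** $\ \mathbb E[1-\rho]\le(n+1)\eta+\mathbb E\,d(X_I,Y)/\eta$.

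*Proof.* Condition on $(X_I,Y)=(w,y)$, and put
$$\psi(a)=\frac{\alpha(a)U(a)}Z=\min_{b\in\mathcal B}\frac{\pi(a,b)}{\pi_B(b)}.$$
By (1) and (5), the conditional mean of $\rho$ is
$$\frac1Z\sum_{a,b}\alpha(a)U(a)V(b)\gamma(b)=\pi_B(\mathcal B)\sum_a\psi(a).$$
Both factors on the right lie in $[0,1]$. The first is at least $1-(n+1)\eta$. For the second,
$$\pi_A(a)-\psi(a)=\max_{b\in\mathcal B}\frac{\pi_A(a)\pi_B(b)-\pi(a,b)}{\pi_B(b)}\le\frac1\eta\sum_b\big(\pi_A(a)\pi_B(b)-\pi(a,b)\big)_+ .$$
Summing over $a$ gives $1-\sum_a\psi(a)\le d(w,y)/\eta$. Now use $1-xx'\le(1-x)+(1-x')$ for $x,x'\in[0,1]$, and average over $(w,y)$. ∎

Choose
$$R=\ell\,\big\lceil\log_2\big((n+1)/\eta^3\big)\big\rceil,\qquad K=\lfloor n/R\rfloor.\tag{6}$$
Write $x=w_1\cdots w_Kw_{K+1}$, where $w_1,\dots,w_K$ have length $R$ and $w_{K+1}$ is shorter and possibly empty. Let $w_0$ be the empty word.

**Theorem 3.** *There are nonnegative functions $\Gamma_0,\dots,\Gamma_K$ such that*
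$$\widetilde W(y\mid x)=\prod_{k=0}^K\Gamma_k(w_k,w_{k+1};y)$$
*satisfies $\widetilde W(y\mid x)\le W(y\mid x)$ for all $x\in\{0,1\}^n$ and all $y$ with $|y|\le n$, and*
$$\sum_{x,y}2^{-n}\,\widetilde W(y\mid x)\ge1-(n+1)^2\eta .$$
*For a given $y$, all these functions can be tabulated in $O(n^44^R)$ operations.*

*Proof.* For $1\le k\le K$, let $U_k,V_k,\rho_k$ be the objects above for block $k$. Put $V_0(a)=\mathbb 1\{a=0\}$ and $U_{K+1}(a)=W(y_{[a+1:m]}\mid w_{K+1})$. Define
$$\Gamma_k(w_k,w_{k+1};y)=\sum_{a=0}^mV_k(a)\,U_{k+1}(a).\tag{7}$$
With $a_0=0$, independence of the deletions in different blocks gives
$$\Pr(Y=y,\ S_{kR}=a_k\ \text{for }1\le k\le K\mid X=x)=U_{K+1}(a_K)\prod_{k=1}^KM_{w_k}(a_{k-1},a_k).\tag{8}$$
Summing (8) over $a_1,\dots,a_K$ gives $W(y\mid x)$. If each $M_{w_k}(a_{k-1},a_k)$ is replaced by $U_k(a_{k-1})V_k(a_k)$, the sum factorizes and equals $\widetilde W(y\mid x)$. Hence (5) gives $\widetilde W\le W$.

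This replacement multiplies each nonzero term (8) by $\prod_k\rho_k$ and leaves the zero terms zero. Thus
$$\sum_{x,y}2^{-n}\widetilde W(y\mid x)=\mathbb E\prod_{k=1}^K\rho_k\ \ge\ 1-\sum_{k=1}^K\mathbb E[1-\rho_k].$$
By (6) and Lemma 2, $(n+1)h_R\le\eta^3$. Lemmas 3 and 4 then give $\mathbb E[1-\rho_k]\le(n+2)\eta$. The mass bound follows from $K(n+2)\le(n+1)^2$.

For each block and each of its at most $2^R$ values, the usual dynamic program for subsequence counts, run once per starting point $a$, gives $M_w$ in $O(n^3)$ operations. Equation (4) takes $O(n^2)$ more. Each of the $O(n4^R)$ entries (7) takes $O(n)$. ∎

## IV. Symbolwise MAP with Many Traces

We prove Theorem 1 in two steps. Apply Theorem 3 with $\eta=\varepsilon/(t(n+1)^2)$, and put
$$\widetilde P(x,\mathbf y)=2^{-n}\prod_{j=1}^t\widetilde W(y^j\mid x),\qquad \widetilde P(\mathbf y)=\sum_x\widetilde P(x,\mathbf y).$$
Let $Q(x\mid\mathbf y)=\widetilde P(x,\mathbf y)/\widetilde P(\mathbf y)$. If $\widetilde P(\mathbf y)=0$, let $Q$ be uniform.

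**Step 1: $Q$ is close to the posterior.** Let $\omega(x)=\sum_y\widetilde W(y\mid x)\in[0,1]$. By Theorem 3, $\widetilde P\le P$ pointwise, and
$$\sum_{x,\mathbf y}\widetilde P(x,\mathbf y)=\mathbb E\big[\omega(X)^t\big]\ge1-t\,\mathbb E[1-\omega(X)]\ge1-\varepsilon.\tag{9}$$
Suppose $P(\mathbf y)>0$. Both $P(\cdot\mid\mathbf y)$ and $Q(\cdot\mid\mathbf y)$ dominate the measure $\widetilde P(\cdot,\mathbf y)/P(\mathbf y)$. Their total variation distance is therefore at most $1-\widetilde P(\mathbf y)/P(\mathbf y)$. By (9), this has expectation at most $\varepsilon$. The distance also bounds the error of every marginal.

**Step 2: A dynamic program for $Q$.** Interchanging the two products gives
$$\widetilde P(x,\mathbf y)=2^{-n}\prod_{k=0}^K\Big[\prod_{j=1}^t\Gamma_k(w_k,w_{k+1};y^j)\Big].\tag{10}$$
So $Q$ is a Markov chain on the blocks. Its trellis has at most $2^R$ states per stage, and the brackets in (10) are its edge weights. The forward–backward recursion gives the transition probabilities and marginals, and the Viterbi recursion gives a mode. Each takes $O(n4^R)$ operations.

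> **Algorithm 1: Posterior with many traces**
>
> Input: traces $\mathbf y$ and $n,\delta,\varepsilon$. Output: $Q$, its marginals and a mode.
> 1. Set $\eta=\varepsilon/(t(n+1)^2)$, and choose $R,K$ by (6).
> 2. For each trace, full block and value of that block, compute $U,V$ by (4).
> 3. Tabulate (7), and multiply the tables over the traces as in (10).
> 4. Run the forward–backward and Viterbi recursions.

The total cost is $O(tn^44^R)$. Since $2^R\le\big(2t^3(n+1)^7/\varepsilon^3\big)^\ell$, this is $(nt/\varepsilon)^{O(\ell)}$, which proves Theorem 1. ∎

For fixed rational $\delta$ and rational $\varepsilon$, the bit complexity is also polynomial. The edge weights are rationals of polynomial length, and the product of their denominators is a common denominator for all forward and backward values.

**Corollary 1.** *For uniform input, thresholding the marginals of Algorithm 1 at $1/2$ gives a Hamming error rate within $2\varepsilon$ of that of symbolwise MAP. The mode $\hat x$ has block error probability within $\varepsilon$ of that of the ML estimate $x^*$.*

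*Proof.* Where the two symbolwise decisions differ, the excess conditional error is $|2q_i-1|\le2|\hat q_i-q_i|$. For the mode, $\widetilde P\le P$ and (9) give
$$\Pr(\hat x=X)\ge\sum_{\mathbf y}\widetilde P(\hat x(\mathbf y),\mathbf y)\ge\sum_{\mathbf y}\widetilde P(x^*(\mathbf y),\mathbf y)\ge\Pr(x^*=X)-\varepsilon.\qquad∎$$

## V. Symbolwise MAP with Few Traces

We now prove Theorem 2. Aligning the traces with each other leaves only a thin part of the edit graph of [1]. The position in the input remains uncertain, and we handle it with a truncated Fourier transform.

Constants in this section depend only on $\delta$. Put $L=\lceil3\ln(nt/\varepsilon)\rceil+L_0$, where $L_0$ is a sufficiently large integer constant. If $n<16L/p^2$, the exact algorithm of [1] already takes at most $n\,(O(L))^{t+1}$ operations. So assume $n\ge16L/p^2$, and put
$$D=\sqrt{nL}\le pn/4,\qquad N=\lceil2D/p\rceil\le n,\qquad\kappa=\delta^t,\qquad G=13L/\kappa .$$
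We use complex arithmetic with the $N$th roots of unity. Sums over $\mathbf y$ range over $t$-tuples of words of length at most $n$. We write $m_j=|y^j|$ and $\mathbf m=(m_1,\dots,m_t)$.

**Step 1: Restricting the edit graph.** The next lemma is proved in Appendix A.

**Lemma 5.** *From two traces of a uniform input one can compute, in $O(nL^{10})$ operations, a map $\tau:[0:m_1]\to\mathbb Z$ with $\tau(0)=0$ such that, with probability at least $1-9n^2e^{-2L}$,*
$$|S^2_i-\tau(S^1_i)|\le3L^5\quad\text{for all }i\in[0:n].$$

Apply it to each pair $(y^1,y^j)$ to obtain $\tau_j$, and let
$$\mathcal V(\mathbf y)=\Big\{v\in\prod_j[0:m_j]:\ |v_j-\tau_j(v_1)|\le3L^5\text{ for }2\le j\le t\Big\}.$$
Call $v_1$ the *level* of $v$. Each level has at most $(7L^5)^{t-1}$ vertices.

For $c\in\{0,1\}$, define a matrix indexed by $\mathcal V(\mathbf y)$:
$$T_c(v,v')=\frac12\prod_{j=1}^t\Big(\delta\,\mathbb 1\{v'_j=v_j\}+p\,\mathbb 1\{v'_j=v_j+1,\ y^j_{v'_j}=c\}\Big).$$
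In lexicographic order, $T=T_0+T_1$ is triangular with diagonal $\kappa<1$. It has at most $2^t$ nonzero entries per row and column.

Fix $c$, and put
$$f_a(v)=T^a(0,v),\qquad g_b(v)=(T_cT^{b-1})(v,\mathbf m),\qquad \Phi(a,b,u)=\sum_{v:\,v_1=u}f_a(v)g_b(v).$$
We set $g_0=0$, and all $g_b=0$ if $\mathbf m\notin\mathcal V(\mathbf y)$.

For $b\ge1$, consider a uniform input of length $a+b$. Then $\Phi(a,b,u)$ is the probability that its traces are $\mathbf y$, that $S^1_a=u$ and $X_{a+1}=c$, and that the joint pointer path stays in $\mathcal V(\mathbf y)$. This gives the first of the following two facts. The second is the negative binomial series.
$$\sum_{\mathbf y:\ m_1=u+u'}\Phi(a,b,u)\le\beta_a(u)\beta_b(u'),\qquad\quad\sum_{a\ge0}\beta_a(u)=\frac1p.\tag{11}$$

**Step 2: An approximate expression for the posterior.** Fix $a\in[0:n-1]$ and put $b=n-a$. We approximate
$$E_0(\mathbf y)=\Pr(\mathbf Y=\mathbf y,\ X_{a+1}=c)$$
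in three stages.

*(a) Discarding unlikely paths.* Let
$$\mathcal U_a=\{u\in[0:m_1]:\ |u-pa|\le D,\ \ |m_1-u-pb|\le D\},\qquad E_1=\sum_{u\in\mathcal U_a}\Phi(a,b,u).$$
The outcomes counted by $E_0$ but not by $E_1$ either leave $\mathcal V$ or have $S^1_a\notin\mathcal U_a$. Lemma 5 and Hoeffding's inequality give
$$\sum_{\mathbf y}|E_1-E_0|\le(9tn^2+4)e^{-2L}.\tag{12}$$

*(b) Counting input positions modulo $N$.* Let
$$E_2=\sum_{u\in\mathcal U_a}\ \sum_{\substack{a',b'\ge0\\ a'\equiv a,\ b'\equiv b\ (\mathrm{mod}\ N)}}\Phi(a',b',u).$$
Suppose $|u-pa|\le D$ and $a'=a+kN\ge0$ with $k\ne0$. Then $|u-pa'|\ge|k|D$ and $a'\le2|k|n$, so Hoeffding's inequality gives $\beta_{a'}(u)\le e^{-|k|L}$. These bounds sum over $k\ne0$ to at most $4e^{-L}$. The same holds for $b'$ and $u'=m_1-u$.

Every term of $E_2-E_1$ has $a'\ne a$ or $b'\ne b$. Applying (11) and summing over $u,u'\le n$ yields
$$\sum_{\mathbf y}|E_2-E_1|\le8(n+1)^2e^{-L}/p.\tag{13}$$

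*(c) Discarding high frequencies.* Let $\Theta$ be the set of multiples of $2\pi/N$ in $(-\pi,\pi]$. Define
$$\hat f_\theta=\sum_{k\ge0}e^{\mathrm ik\theta}f_k,\qquad \hat g_\phi=\sum_{k\ge0}e^{\mathrm ik\phi}g_k,\qquad\Psi(\theta,\phi,u)=\sum_{v:\,v_1=u}\hat f_\theta(v)\hat g_\phi(v).$$
The series converge absolutely because $T$ has spectral radius $\kappa$. Orthogonality of the roots of unity gives
$$E_2=\frac1{N^2}\sum_{\theta,\phi\in\Theta}e^{-\mathrm i(a\theta+b\phi)}\sum_{u\in\mathcal U_a}\Psi(\theta,\phi,u).\tag{14}$$

A walk for $T$ consists of a loop-free path and some number of self-loops at each vertex of that path. In $\hat f_\theta$, summing over the loops gives a factor $(1-\kappa e^{\mathrm i\theta})^{-1}$ per vertex. For $|\theta|\le\pi$,
$$\frac{1-\kappa}{|1-\kappa e^{\mathrm i\theta}|}\le\Big(1+\frac{4\kappa\theta^2}{\pi^2}\Big)^{-1/2}\le e^{-\kappa\theta^2/13}.$$
The first inequality follows from $|1-\kappa e^{\mathrm i\theta}|^2=(1-\kappa)^2+4\kappa\sin^2(\theta/2)$. The second uses $1+x\ge e^{2x/5}$ on $[0,4]$.

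Let $v$ have level $u$. A path counted by $\hat f_\theta(v)$ has at least $u$ vertices. A path counted by $\hat g_\phi(v)$ has at least $m_1-u$ vertices after its initial $T_c$ step. All path weights are nonnegative, so
$$|\Psi(\theta,\phi,u)|\le\Psi(0,0,u)\,\exp\!\big(-\kappa\,[u\theta^2+(m_1-u)\phi^2]/13\big).$$

Call $(\theta,\phi,u)$ *active* if $u\theta^2\le G$ and $(m_1-u)\phi^2\le G$. Let $E_3$ be the sum (14) restricted to active triples. Each omitted value of $\Psi$ has modulus at most $e^{-L}\Psi(0,0,u)$. By (11),
$$\sum_{\mathbf y}|E_3-E_2|\le e^{-L}\sum_{\mathbf y}\sum_u\Psi(0,0,u)\le(n+1)^2e^{-L}/p^2.\tag{15}$$

To combine the three stages, write $P_c=E_0$ and $\hat P_c=\max(\operatorname{Re}E_3,0)$ for each $c$. We output
$$\hat q_{a+1}=\hat P_1/(\hat P_0+\hat P_1),\tag{16}$$
or $1/2$ if the denominator is zero. In either case $\hat q_{a+1}\hat P_0=(1-\hat q_{a+1})\hat P_1$. Hence
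$$P(\mathbf y)\,|\hat q_{a+1}-q_{a+1}|=|\hat q_{a+1}P_0-(1-\hat q_{a+1})P_1|\le|\hat P_0-P_0|+|\hat P_1-P_1|.$$
Summing over $\mathbf y$ and $a$, and using (12), (13) and (15), gives
$$\mathbb E\sum_i|\hat q_i-q_i|=O(tn^3e^{-L}).$$
This is at most $\varepsilon$ when $L_0$ is large enough.

**Step 3: A dynamic program for all positions.** If $m_1<pn/2$, every $\mathcal U_a$ is empty and $E_3=0$. Likewise $E_3=0$ if $\mathbf m\notin\mathcal V$. Assume neither holds.

Since $N^2G\ge n+1$, there are $O(N\sqrt{G/(u+1)})$ frequencies $\theta\in\Theta$ with $u\theta^2\le G$. The number of active triples is therefore
$$O\Big(N^2G\sum_{u=0}^{m_1}\frac1{\sqrt{(u+1)(m_1-u+1)}}\Big)=O(N^2G).\tag{17}$$

Writing $\mathbf e_v$ for the unit column vector at $v$, the transforms are
$$\hat f_\theta=\mathbf e_0^{\mathsf T}(\mathrm{Id}-e^{\mathrm i\theta}T)^{-1},\qquad \hat g_\phi=e^{\mathrm i\phi}\,T_c\,(\mathrm{Id}-e^{\mathrm i\phi}T)^{-1}\mathbf e_{\mathbf m}.$$
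Compute $\hat f_\theta$ by forward substitution on the initial levels with $u\theta^2\le G$. Compute $\hat g_\phi$ by backward substitution on the final levels with $(m_1-u)\phi^2\le G$. Each level processed corresponds to an active triple $(\theta,0,u)$ or $(0,\phi,u)$, and each vertex costs $O(t2^t)$. So all active values of $\Psi$ cost
$$O\big(N^2G\cdot t2^t(7L^5)^{t-1}\big).\tag{18}$$

It remains to evaluate $E_3$ for every $a$. For fixed $(\theta,\phi)$, the active levels form an interval $\mathcal J$. If $\mathcal J$ is nonempty, then $\min(\theta^2,\phi^2)\le2G/m_1\le4G/(pn)$. There are $O(N^2\sqrt{G/n})$ such pairs.

Each $\mathcal U_a$ is an interval. It can intersect $\mathcal J$ only if $pa$ is within $D$ of $\mathcal J$, which holds for $O(|\mathcal J|+D)$ values of $a$. After forming prefix sums of $\Psi$ over $\mathcal J$, the contribution to each such $a$ takes $O(1)$ operations. By (17) and $L\le G$, the total is
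$$O\big(N^2G+N^2D\sqrt{G/n}\big)=O(N^2G).$$

> **Algorithm 2: Symbolwise posteriors with few traces**
>
> Input: traces $\mathbf y$ and $n,\delta,\varepsilon$. Output: $\hat q_1,\dots,\hat q_n$.
> 1. If $n<16L/p^2$, run the exact algorithm and stop.
> 2. Align each trace with the first, and build $\mathcal V(\mathbf y)$.
> 3. For $c=0,1$, compute the active values of $\Psi$ by substitution, and accumulate $E_3$ for all $a$ by prefix sums.
> 4. Return (16).

We have $N^2G=O(nL^2\delta^{-t})$. Adding the alignment cost $O((t-1)nL^{10})$ to (18) gives at most $n\,(O(L))^{5t}$ operations. This proves Theorem 2. ∎

## VI. Conclusions

For a uniform input and any fixed deletion probability, the multi-trace posterior can be approximated, on average over the traces, in time polynomial in the blocklength, the number of traces and the inverse error. For a fixed number of traces, its marginals can be approximated in nearly linear time. The results are asymptotic and the constants are large. We leave open whether one algorithm can be nearly linear in $nt$ for all $t$, and whether the factorization extends to general priors.

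## Appendix

### A. Proofs

**1) Proof of Lemma 1.** Call the sum $F$. Each unordered pair has coefficient $0$, $1$ or $2$, so $\mathbb EF^2\le2k$. For polynomials of degree two in uniform signs, the Bonami inequality [10, Theorem 9.21] states that $\|F\|_r\le(r-1)\|F\|_2$ for real $r\ge2$.

Take $r=z/(e\sqrt{2k})\ge z/(4\sqrt k)$. If $r\ge2$, Markov's inequality gives
$$\Pr(|F|\ge z)\le(r\sqrt{2k}/z)^r=e^{-r}.$$
If $r<2$, the stated bound exceeds $1$. ∎

**2) Proof of Lemma 2.** We have $W(z\mid ww')=\sum_{z=z'z''}W(z'\mid w)W(z''\mid w')$. Subadditivity of the square root then gives $h_{r+r'}\le h_rh_{r'}$. It suffices to prove $h_\ell\le1/2$.

On pairs with $|w|=\ell$ and $|z|\le\ell$, define
$$\mu(w,z)=2^{-\ell}W(z\mid w),\qquad\nu(w,z)=2^{-\ell-|z|}.$$
Then $h_\ell=\sum\sqrt{\mu\nu}$. Here $\mu$ is a probability measure, and $\nu$ is a sum of $\ell+1$ probability measures under which $w$ and $z$ are independent and uniform.

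Consider the statistic
$$F(w,z)=\sum_{\substack{1\le r\le\ell,\ 1\le s\le|z|\\|s-pr|\le\ell^{2/3}}}(-1)^{w_r+z_s},$$
which has at most $3\ell^{5/3}$ terms. Put $\mathcal T=\{F\ge p\ell/2\}$ and $\zeta=\exp(2-p\ell^{1/6}/28)$. Lemma 1 gives $\nu(\mathcal T)\le(\ell+1)\zeta$.

Under $\mu$, the pointer path satisfies $|S_r-pr|\le\ell^{2/3}$ for all $r$, except with probability at most $2\ell e^{-2\ell^{1/3}}$. Condition on such a path. The terms pairing a surviving symbol with itself contribute
$$S_\ell\ge p\ell-\ell^{2/3}\ge3p\ell/4,$$
provided $C_0$ is large. The remaining terms are products of distinct input signs, indexed by distinct ordered pairs. By Lemma 1, their sum has modulus at least $p\ell/4$ with probability at most $\zeta$. Hence $\mu(\mathcal T^c)\le\zeta+2\ell e^{-2\ell^{1/3}}$.

Applying Cauchy–Schwarz on $\mathcal T$ and on its complement,
$$h_\ell\le\sqrt{(\ell+1)\zeta}+\sqrt{(\ell+1)\big(\zeta+2\ell e^{-2\ell^{1/3}}\big)}.$$
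Since $\ell\ge p^{-7}$, we have $p\ell^{1/6}\ge\ell^{1/42}$. The right side thus tends to zero as $C_0\to\infty$, uniformly in $p$. ∎

**3) Proof of Lemma 5.** Put $H=L^8$ and $\lambda=L^5$. For $1\le k\le\lfloor m_1/H\rfloor$ and integers $|\Delta|\le n$, define
$$F_k(\Delta)=\sum_{r=(k-1)H+1}^{kH}\ \ \sum_{\substack{1\le s\le m_2\\|s-r-\Delta|\le\lambda}}(-1)^{Y^1_r+Y^2_s}.$$
Set $\hat\Delta_0=0$. Let $\hat\Delta_k$ be the least maximizer of $F_k(\Delta)$ subject to $|\Delta-\hat\Delta_{k-1}|\le3\lambda$ and $|\Delta|\le n$. Return
$$\tau(u)=u+\hat\Delta_{\lfloor u/H\rfloor}.$$
Each statistic has at most $3H\lambda$ terms, so the cost is $O(n\lambda^2)=O(nL^{10})$.

We analyze this procedure on two events.

The first event concerns the deletions. It requires that, in every interval $J\subseteq[1:n]$, the numbers of symbols surviving in trace 1, in trace 2 and in both are within $\sqrt{|J|L}$ of $p|J|$, $p|J|$ and $p^2|J|$, respectively. By Hoeffding's inequality, it fails with probability at most $6n^2e^{-2L}$.

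On this event, and for $L_0$ large, an interval with at most $H$ survivors in trace 1 has length at most $2H/p$. Its three deviations are then at most $\sqrt{2HL/p}\le\lambda/2$. Writing $\Delta_i=S^2_i-S^1_i$, we obtain:

- (i) If $|S^1_i-S^1_{i'}|\le H$, then $|\Delta_i-\Delta_{i'}|\le\lambda$.
- (ii) Of any $H$ consecutive symbols of trace 1, at least $pH-\lambda\ge pH/2$ also survive in trace 2.

Call a term of $F_k(\Delta)$ *diagonal* if its two symbols come from the same input position. The second event requires that the non-diagonal terms of every $F_k(\Delta)$ have a sum of modulus less than $pH/4$. Condition on the pointer paths and apply Lemma 1. For $L_0$ large, this event fails with probability at most
$$n(2n+1)\,e^{2-pL^{3/2}/28}\le3n^2e^{-2L}.$$

Assume both events hold. Let $\Delta_k^*$ be the value of $\Delta_i$ at the first $i$ with $S^1_i=kH$, so that $\Delta_0^*=0$. A diagonal term from position $i$ equals $1$ and has $s-r=\Delta_i$.

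By (i) and (ii), $F_k(\Delta_k^*)$ has at least $pH/2$ diagonal terms, so it exceeds $pH/4$. If $|\Delta-\Delta_k^*|>2\lambda$, then by (i) $F_k(\Delta)$ has no diagonal terms, so it is less than $pH/4$.

We claim that $|\hat\Delta_k-\Delta_k^*|\le2\lambda$ for all $k$. This holds for $k=0$. If it holds for $k-1$, then (i) places $\Delta_k^*$ in the search range, and the comparison above proves it for $k$.

Finally, for any $i$ and $k=\lfloor S^1_i/H\rfloor$, the claim and (i) give
$$|S^2_i-\tau(S^1_i)|=|\Delta_i-\hat\Delta_k|\le3\lambda.\qquad∎$$

### B. Worst-case traces

**Proposition 1.** *Fix $\delta\in(0,1)$. Suppose a deterministic algorithm, with bit complexity polynomial in $n$ and $t$, estimates $q_1(\mathbf y)$ within $1/3$ for every $\mathbf y$ with $P(\mathbf y)>0$. Then P = NP.*

*Proof.* It is NP-complete to decide whether given binary words have a common supersequence of length at most $n$ [11]. We may assume that $n$ is at most their total length. By padding, such a supersequence exists exactly when $P(\mathbf y)>0$.

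If it exists, rounding the estimate gives a symbol $c$ with $\Pr(X_1=c\mid\mathbf Y=\mathbf y)>0$. Remove the first symbol of every word that begins with $c$. The remaining words have a common supersequence of length $n-1$.

Repeat this $n$ times, enforcing the polynomial time limit on each call and treating length $1$ by inspection. Accept if all words are then empty. Every yes-instance is accepted. Conversely, on acceptance the chosen symbols form a common supersequence of length $n$. ∎
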